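\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\PSPACE}{\textsc{PSpace}}
\newcommand{\EXPTIME}{\textsc{ExpTime}}
\newcommand{\eps}{\varepsilon}
\newcommand{\start}{\mathsf{start}}
\newcommand{\void}{\mathsf{void}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\probe}{\mathsf{probe}}
\DeclareMathOperator{\load}{load}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Safety Connectivity Games:\\ Telling One Strong Node from Linearly Many Is \EXPTIME-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the connectivity game studied by Gr\"uner, Radmacher and Thomas, Destructor deletes nodes of a network one at a time. Constructor answers by moving undeletable ``strong'' nodes, which restore the nodes they enter. These authors asked how many strong nodes are needed to keep a network connected forever.
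We show that, for a constant $\delta>0$, it is \EXPTIME-hard to distinguish unlabeled $n$-node networks for which one strong node suffices from those that need more than $\delta n$. Hence, without any complexity assumption, no deterministic polynomial-time algorithm approximates this number within a factor of $\delta n$, while a factor of $n$ is trivial.
The construction also shows that safety games without creation of weak nodes are \EXPTIME-complete, and that Destructor may need $2^{n^{\Omega(1)}}$ deletions to defeat a single strong node. This disproves the polynomial bound on which the published \PSPACE{} algorithm rests.
The main tool is a simulation of alternating polynomial space by local constraints that tolerates the failure of a constant fraction of its memory cells in every step.
\end{abstract}

\section{Introduction and Motivation}

The operator of an unreliable network has to decide how much to spend on maintenance. The connectivity games of Gr\"uner, Radmacher and Thomas~\cite{GRT11} make this question precise. A player called \emph{Destructor} deletes one node per turn. His opponent, \emph{Constructor}, owns maintenance resources, which make the nodes that carry them \emph{strong}, that is, immune to deletion. In her turn she may move one resource to an adjacent node, and this restores the node if it was deleted. In the safety game she must keep the undeleted nodes connected at all times.

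The general model also has node labels and rules for creating nodes, and it is undecidable. The main positive result of~\cite{GRT11} for safety states that the games become \PSPACE-complete when deletable (\emph{weak}) nodes cannot be created. The paper closes with the question that its authors regard as more useful in practice: how many strong nodes does a given network need? They report that simple heuristics find small solutions on several classes of networks.

We determine, up to a constant factor, what such a heuristic can guarantee on general networks. For a connected graph $G$ with $n$ nodes, let $\mu(G)$ be the least positive number of strong nodes with which Constructor wins the unlabeled safety game. She chooses their initial places, and no node is deleted initially. Clearly $1\le\mu(G)\le n$. Our main result, Theorem~\ref{thm:main}, says that there is a constant $\delta>0$ for which it is \EXPTIME-hard to distinguish
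\[
  \mu(G)=1 \qquad\text{from}\qquad \mu(G)>\delta n .
\]
So no deterministic polynomial-time algorithm has a worst-case guarantee that is more than a constant factor better than making every node strong. The input is an explicitly listed graph, and the conclusion would hold even if $\mathrm P=\mathrm{NP}$.

The result also corrects the complexity of the decision problem. The \PSPACE{} bound in \cite[Theorem~3.5]{GRT11} is derived from the claim that a winning Destructor needs only polynomially many deletions. We show that this claim is false and that the problem is \EXPTIME-complete, already for one strong node and no labels. Table~\ref{tab:results} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
 & stated in \cite{GRT11} & proved here\\ \midrule
safety, unlabeled & \PSPACE-complete & \EXPTIME-complete\\
safety, non-expanding & \PSPACE-complete & \EXPTIME-complete\\
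safety, no weak creation & \PSPACE-complete & \EXPTIME-complete\\
deletions to defeat one strong node & $O(n^3)$ & $2^{n^{\Omega(1)}}$ in the worst case\\
best polynomial-time ratio for $\mu$ & no bound & $\Theta(n)$, unconditionally\\ \bottomrule
\end{tabular}
\caption{Overview. The last two rows concern unlabeled games, and algorithms are deterministic.}\label{tab:results}
\end{table}

The proof has to overcome two obstacles. First, a computation cannot be stored in the positions of the strong nodes, since the same network must work for one of them and for $\delta n$ of them. We store it in the set of deleted nodes. Strong nodes move along edges, so Constructor cannot keep moving them into one independent set. Destructor can therefore repeat a threat until she gives the kind of answer he wants.

Second, $\delta n$ strong nodes can block a constant fraction of any construction. Destructor must be able to compute around the blocked part. But then he can also pretend that a part is blocked, keep outdated information there, and combine it with later information. This must not gain him even one disconnection against a single strong node. We achieve this with error-correcting codes, proofs of proximity, and an argument on expanders showing that many local readings made at different times refer to one common global state.

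Section~\ref{sec:model} defines the network game and an auxiliary game on memory cells. Section~\ref{sec:cells} proves a gap theorem for cell games, and Section~\ref{sec:networks} transfers it to networks. Section~\ref{sec:persp} lists open questions.

\paragraph{Related Work.}
The model originates with Radmacher and Thomas~\cite{RT08}, who proved the unlabeled safety game \PSPACE-hard. It was inspired by van Benthem's sabotage games~\cite{vB05}. An extended version of~\cite{GRT11} appeared as~\cite{GRT13}; our statement numbers and comparisons refer to~\cite{GRT11}. We know of no earlier result on the approximability of $\mu$.

Restoring a deleted node resembles answering an attack in the eternal domination game. Virgile~\cite{Vir24} proved that game \EXPTIME-complete for a given placement of the guards, and the resemblance led us to re-examine the \PSPACE{} bound. Computing the cop number is \EXPTIME-complete as well~\cite{Kin15}. Both results concern exact numbers of guards or cops.

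Our cell games are relatives of the existential pebble game. Its \EXPTIME-completeness is due to Kolaitis and Panttaja~\cite{KP03}, and to Berkholz~\cite{Ber12} in the Boolean case. Those proofs also need gadgets that pass information in one direction only and that survive restarts, but they do not have to tolerate faults.

Gap theorems for \PSPACE{} were obtained through debate systems by Condon, Feigenbaum, Lund and Shor~\cite{CFLS95}, and through reconfiguration by Hirahara and Ohsaka~\cite{HO24} and by Guruswami, Karthik, Manurangsi, Ren and Wu~\cite{GKMRW}. From the last two papers we take the idea of encoding the configurations of a long computation and checking each step with a proof of proximity~\cite{BGHSV06,DR06}. Here we must also handle alternation, an empty initial memory, and an adversarial order of the local checks. We further use the degree reduction of Papadimitriou and Yannakakis~\cite{PY91}. Lemma~\ref{lem:orient} adapts the argument of Feldman, Friedman and Pippenger~\cite{FFP88} for nonblocking networks.

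\section{Network Games and Cell Games}\label{sec:model}

\paragraph{Network Games.}
The \emph{unlabeled safety game} is played on a finite undirected graph. Every node is \emph{deleted}, \emph{weak} or \emph{strong}, and nodes of the last two kinds are \emph{active}. The players alternate, Destructor moves first, and either may skip.
\begin{itemize}
\item Destructor deletes a weak node.
\item Constructor chooses a strong node $u$ and a neighbor $v$ that is not strong. Then $u$ becomes weak and $v$ becomes strong. We say that she \emph{moves onto} $v$.
\end{itemize}
Constructor wins if the active nodes induce a connected graph after every move of either player. For a connected graph $G$, the number $\mu(G)$ is the least $k\ge1$ such that she wins from some position with $k$ strong nodes and no deleted node.

In the general games of~\cite{GRT11}, nodes carry labels, and Constructor applies one rule per turn from a given set. A rule relabels nodes, or moves one strong node, or creates one weak or strong node. Games without creation rules are \emph{non-expanding}. The \emph{dynamic safety problem} asks whether Constructor wins from a given position. We need the general games only in Theorem~\ref{thm:complete}.

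\begin{example}
Take a clique on $2m$ nodes, $m\ge2$, split it into pairs, and attach a new node to each pair. If strong nodes could not move, $m$ of them would be needed. In the game one suffices: it starts in the clique and moves onto every clique node that Destructor deletes. So $\mu$ can be far below the cost of static protection.
\end{example}

\paragraph{Circuit Games.}
A \emph{circuit game} has the positions $c\in\{0,1\}^s$. It is given by a Boolean circuit computing four successors $c^{ab}$ of each position ($a,b\in\{0,1\}$), an initial position $c_0$, and a target $c_*$ whose successors all equal $c_*$. In each round \emph{Duplicator} (she) picks $b$, then \emph{Spoiler} (he) picks $a$, and play moves from $c$ to $c^{ab}$. Spoiler wins if $c_*$ is reached. Deciding the winner is \EXPTIME-complete, since alternating polynomial space equals \EXPTIME~\cite{CKS81}. By adding unused bits we may assume that $s$ exceeds any constant we need.

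For $g\colon\{0,1\}^s\to\{0,1\}$, a position is \emph{$g$-reachable} if it occurs in a play in which Duplicator always picks $b=g(c)$. For $T\in\mathbb N\cup\{\infty\}$, she \emph{avoids the target for $T$ rounds} if there is a $g$ for which $c_*$ is not $g$-reachable within $T$ rounds. By positional determinacy, this holds with $T=\infty$ whenever Spoiler does not win.

\paragraph{Cell Games.}
A \emph{cell system} has a finite set of cells, a symmetric and irreflexive neighbor relation on them, and a finite nonempty set of \emph{values} for each cell. An \emph{entry} $(i,\alpha,r)$ consists of a cell $i$, a value $\alpha$ of $i$, and a bit $r$ called the \emph{coin}. A \emph{state} is a set of entries, at most one per cell. A cell is \emph{on} if it has an entry and \emph{off} otherwise. The system further specifies
\begin{itemize}
\item for each cell $i$ and value $\alpha$, a \emph{guard}, which is a condition on the state of the neighbors of $i$;
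\item a set of nonempty states, called \emph{conflicts}.
\end{itemize}
A conflict is \emph{present} if it is a subset of the current state. The system is \emph{unguarded} if no cells are neighbors and all guards are true. It is \emph{$d$-bounded} if every cell has at most $d$ values and at most $d$ neighbors, and every conflict has at most $d$ entries. Its \emph{size} is the number of cells plus the number of conflicts.

We consider two games. Both start with all cells off.
\begin{description}
\item[Exact game:] In a move, Spoiler either switches a cell off, or \emph{writes} into an off cell a value whose guard holds. In the second case Duplicator chooses the coin. She \emph{survives $T$ moves} if she has a strategy under which no conflict is present during the first $T$ moves.
\item[$f$-faulty game:] Here $f\ge0$ is real. In a move, Spoiler either switches off any set of cells, or writes values whose guards hold into a set of off cells, no two of which are neighbors. Duplicator may leave up to $f$ of these cells off, and she chooses the coins of the others. Spoiler wins if at some time more than $f$ conflicts are present.
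\end{description}
The exact game will model one strong node, and the faulty game will model many.

\section{Results for Cell Games}\label{sec:cells}

The aim of this section is the following gap theorem.

\begin{theorem}\label{thm:cells}
There are constants $d$ and $\gamma>0$ and a polynomial-time algorithm that turns a circuit game into an unguarded $d$-bounded cell system, of some size $M\ge s$, with the following properties.
\begin{enumerate}
\item If Duplicator avoids the target for $T\le\infty$ rounds, she survives $T$ moves of the exact game.
\item If Spoiler wins the circuit game, he wins the $\gamma M$-faulty game.
\end{enumerate}
\end{theorem}

We first build a system with guards and then eliminate them. Throughout, $\eps=10^{-3}$ and $[N]=\{1,\dots,N\}$. No constant depends on the circuit game.

\paragraph{Encoding a Position.}
We use three standard tools.
\begin{itemize}
\item \emph{Codes.} For a constant $m$ and $\Sigma=\{0,1\}^m$ there are polynomial-time computable $\mathbb F_2$-linear codes $E_0\colon\{0,1\}^s\to\Sigma^L$ in which the words of distinct messages agree in at most $\eps L$ places. One may concatenate a Reed--Solomon code with the Hadamard code over $\mathbb F_{2^m}$.
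\item \emph{Proofs of proximity} \cite{BGHSV06,DR06,Din07}. For every $\beta>0$ there are a constant $q_0$ and a polynomial-time algorithm that turns a circuit with input variables $X$ into a list of constraints, each on at most $q_0$ Boolean variables from a superset of $X$. Every accepted input extends to an assignment satisfying all constraints. If an assignment satisfies more than half of the constraints, its restriction to $X$ differs from an accepted input in at most $\beta|X|$ bits.
\item \emph{Edge expanders} (see \cite{Din07}). For constants $d_0$ and $h_0>0$, one can construct in polynomial time, on any number of vertices, a graph of maximum degree at most $d_0$ in which at least $h_0|U|$ edges leave each set $U$ of at most half the vertices.
\end{itemize}

\begin{lemma}\label{lem:encode}
There are constants $q$ and $\theta>0$, a finite alphabet $\Delta$, and maps $x,y^{00},\dots,y^{11}\colon\Delta\to\Sigma$ for which the following holds. From a circuit game one can compute in polynomial time a number $N\ge s$, a polynomial-time code $E\colon\{0,1\}^s\to\Sigma^N$, and tests $\varphi_1,\dots,\varphi_N$ on strings $\pi\in\Delta^N$ with the properties below. Here $\pi$ \emph{matches $c$ at $v$} if $x(\pi_v)=E(c)_v$ and $y^{ab}(\pi_v)=E(c^{ab})_v$ for all $a,b$.
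\begin{enumerate}
\item For $c\ne c'$, the words $E(c)$ and $E(c')$ agree in at most $\eps N$ places.
\item The test $\varphi_j$ inspects at most $q$ places, among them $j$. Each place is inspected by at most $q$ tests.
\item For every $c$ there is a string $\pi(c)$ that passes all tests and matches $c$ everywhere.
\item A string that fails at most $\theta N$ tests matches some $c$ at all but at most $\eps N$ places.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $E_0$ is linear and injective, a circuit of polynomial size recognizes the tuples $(E_0(c),E_0(c^{00}),\dots,E_0(c^{11}))$. It has $5mL$ input bits. Apply the proof of proximity with $\beta=\eps/(10m)$, and let $L'$ be the number of constraints. Put $N=sLL'$, and let $E(c)$ be $E_0(c)$ repeated $N/L$ times.

To place $j$ we assign constraint number $j\bmod L'$, the variables of that constraint, and the $5m$ input variables of code position $j\bmod L$. A symbol at place $j$ lists bits for these variables, so $\Delta=\{0,1\}^{5m+q_0}$ suffices. The maps $x$ and $y^{ab}$ extract the five code symbols. For each variable, put an edge expander on the places to which it is assigned. The test $\varphi_j$ checks that $\pi_j$ describes an assignment satisfying its constraint, and that it agrees on each variable with the neighbors of $j$ in that variable's expander. Properties 1--3 hold with $q=1+(5m+q_0)d_0$.

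Choose $\theta$ with $\theta(1+q/h_0)\le\eps/2$, and let $\pi$ fail at most $\theta N$ tests. Give each variable its majority value. Each expander edge leaving the minority of a variable makes the test at its minority end fail, and a place lies on at most $q$ expander edges. The minorities thus have total size at most $q\theta N/h_0$. So all but $\eps N/2$ places pass their test and agree with the majority assignment.

All constraints are assigned to equally many places, so the majority assignment satisfies more than half of them. Its input part therefore differs from the tuple of some $c$ in at most $\eps L/2$ bits. These bits affect the code symbols of at most $\eps N/2$ places, which gives property~4.
\end{proof}

Put $\kappa=\min(\theta,\eps)/10$. By \cite[Theorem~1.3]{Alo21}, for a sufficiently large constant $D$ divisible by $4$ and all large $N$, one can construct in polynomial time a $D$-regular graph $H$ on $[N]$ whose nontrivial eigenvalues have absolute value at most $\kappa^{3/2}D$. Write $H(v)$ for the neighborhood of $v$. For every $U\subseteq[N]$ we have:
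\begin{enumerate}
\item[(H1)] All but at most $\kappa N$ vertices $v$ satisfy $\bigl|\,|H(v)\cap U|/D-|U|/N\,\bigr|\le\kappa$.
\item[(H2)] If $|U|\le N/8$, then $U$ spans at most $D|U|/8$ edges.
\end{enumerate}
Indeed, the squares of the deviations in (H1) sum to at most $\kappa^3N$, and (H2) follows from the expander mixing lemma.

\paragraph{The Guarded System.}
There are three \emph{layers} of cells $(\ell,v)$, where $\ell\in\mathbb Z_3$ and $v\in[N]$. A value of such a cell consists of a \emph{symbol} from $\Delta$ and a \emph{tag} from $\{\void,\start,00,01,10,11\}$. In addition, each edge of $H$ is an \emph{edge cell} with a single value. Its coin is read as an orientation of the edge, and its \emph{index} is its smaller endpoint.

Let $W(v)$ consist of $v$ and all places inspected by the tests $\varphi_j$ with $j\in H(v)$. Note that $H(v)\subseteq W(v)$. The cell $(\ell+1,v)$ \emph{reads} the cells $(\ell,u)$ with $u\in W(v)$. An edge cell of index $v$ reads the cells $(0,u)$ with $u\in W(v)$. Two cells are neighbors if one reads the other.

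In a given state, call $j$ \emph{good in layer $\ell$} if the cells of that layer inspected by $\varphi_j$ are on, their symbols pass $\varphi_j$, and the tag of $(\ell,j)$ is not $\void$. Say that $v$ \emph{approves layer $\ell$} if $(\ell,v)$ is on and at most $4\kappa D$ members of $H(v)$ are not good in layer $\ell$.

The guard for writing a symbol $\alpha$ into $(\ell+1,v)$ always demands that \emph{every cell that reads $(\ell+1,v)$ is off}. Its further demands depend on the tag.
\begin{description}
\item[Tag $\void$:] There are none.
\item[Tag $\start$:] $x(\alpha)=E(c_0)_v$.
\item[Tag $ab$:] The vertex $v$ approves layer $\ell$; the symbol $\alpha'$ of $(\ell,v)$ satisfies $x(\alpha)=y^{ab}(\alpha')$; and at least $D/3$ cells $(\ell,j)$ with $j\in H(v)$ are on with coin $b$.
\end{description}
An edge cell of index $v$ may be written if $v$ approves layer $0$ and the symbol $\alpha'$ of $(0,v)$ satisfies $x(\alpha')=E(c_*)_v$. The conflicts are the sets of $D/4+1$ edge entries that are oriented towards one vertex.

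This system is $O(1)$-bounded, has size between $N$ and $O(N)$, and is computable in polynomial time. Spoiler is meant to write successive positions into successive layers, while Duplicator announces her choices by the coins. The tag $\void$ lets him fill holes, so that faults do not accumulate.

\begin{lemma}\label{lem:spoiler}
If Spoiler wins the circuit game, he wins the $f$-faulty game on the guarded system for $f=\kappa N/(q+1)$.
\end{lemma}

\begin{proof}
Say that layer $\ell$ \emph{holds} $c$ if each of its on cells $(\ell,v)$ has the symbol $\pi(c)_v$, at most $f$ of its cells are off, and at most $3\kappa N$ indices are not good in it. Spoiler first writes $\pi(c_0)$ into layer $0$ with the tag $\start$. At most $qf$ indices are then not good, so layer $0$ holds $c_0$.

Suppose that layer $\ell$ holds $c$ and all edge cells are off. Spoiler switches off the other two layers. Some coin $b$ occurs in at least $0.4N$ cells of layer $\ell$. He treats $b$ as Duplicator's choice in the circuit game and takes $a$ from his winning strategy. Then he writes $\pi(c^{ab})$ into all of layer $\ell+1$, using the tag $ab$ where the guard permits it and $\void$ elsewhere.

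Apply (H1) to the indices that are not good in layer $\ell$, and to those with coin $b$. It follows that he uses $\void$ at most $f+2\kappa N$ times. Duplicator leaves at most $f$ cells off, which affects at most $qf$ tests. So at most $(q+1)f+2\kappa N=3\kappa N$ indices are not good in layer $\ell+1$, and this layer holds $c^{ab}$.

Eventually some layer holds $c_*$, and at most two steps later layer $0$ does. All but $f+\kappa N$ vertices approve it. Spoiler now writes all edge cells whose index approves layer $0$. At least
\[
 DN/2-(f+\kappa N)D-f\ \ge\ (1/2-3\kappa)DN
\]
edges receive an orientation. Vertices of indegree at most $D/4$ account for at most $DN/4$ of them. Hence at least $(1/4-3\kappa)N>f$ vertices have larger indegree, and each yields a different conflict.
\end{proof}

\paragraph{Duplicator's Strategy.}
We turn to the exact game, in which Spoiler may write cells in any order. \emph{Time $t$} refers to the state after $t$ moves. A layer $\ell$ \emph{represents} $c$ if, for at least $(1-2\eps)N$ indices $v$, the cell $(\ell,v)$ is on with a tag other than $\void$ and a symbol $\alpha$ such that $x(\alpha)=E(c)_v$. By Lemma~\ref{lem:encode}(1), a layer represents at most one position.

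Fix a map $g\colon\{0,1\}^s\to\{0,1\}$. When Spoiler writes into layer $\ell+1$, Duplicator chooses the coin
\begin{itemize}
\item $g(c_0)$, if the tag is $\start$;
\item $g(c^{ab})$, if the tag is $ab$ and layer $\ell$ currently represents $c$;
\item $0$, in all other cases.
\end{itemize}
Her coins for edge cells are specified later. The next two lemmas do not depend on them. The first is the central step: it finds a common global state behind many local approvals.

\begin{lemma}\label{lem:past}
Fix a time $t$, a layer $\ell$, and a set $S\subseteq[N]$ with $|S|\ge3\eps N$. For each $v\in S$ let a cell be given that is on at time $t$ and is either $(\ell+1,v)$ with a tag in $\{0,1\}^2$, or (if $\ell=0$) an edge cell of index $v$. Let $t_v<t$ be the time just before that cell was last written.

Call the last entry written into $(\ell,u)$ up to time $t$ its \emph{final entry}. Let $\pi$ be the string of the symbols of the final entries, with arbitrary symbols for cells never written. Then the following hold.
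\begin{enumerate}
\item[(a)] For $v\in S$ and $u\in W(v)$: if $(\ell,u)$ is on at time $t_v$, it then has its final entry.
\item[(b)] The string $\pi$ matches some position $\bar c$ at all but at most $\eps N$ places.
\item[(c)] For all but at most $2\kappa N$ members $v$ of $S$: at time $t_v$, at least $(1-10\kappa)N$ cells of layer $\ell$ have their final entry, and layer $\ell$ represents $\bar c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We say that a cell has its final entry only from the moment of its last write onwards. The times up to $t$ at which this is the case form an interval.

The cell given for $v$ is on from time $t_v+1$ to time $t$. The guards prevent any write to a cell that it reads during this period. This proves (a).

For $S'\subseteq S$, let $U(S')$ be the set of all $j$ such that, for some $v\in S'$, we have $j\in H(v)$ and $j$ is good in layer $\ell$ at time $t_v$. Each $v\in S'$ approved the layer at time $t_v$, so it has at least $(1-4\kappa)D$ neighbors in $U(S')$. By (H1),
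\begin{equation}\label{eq:cover}
 |S'|>\kappa N\quad\Longrightarrow\quad |U(S')|\ge(1-5\kappa)N .
\end{equation}
By (a), the string $\pi$ passes $\varphi_j$ for every $j\in U(S)$. As $5\kappa\le\theta$, Lemma~\ref{lem:encode}(4) gives (b).

Order $S$ by the times $t_v$, and discard the first $\lfloor\kappa N\rfloor$ and the last $\lfloor\kappa N\rfloor$ members. For a remaining $v$, both $S^-=\{w\in S: t_w\le t_v\}$ and $S^+=\{w\in S:t_w\ge t_v\}$ have more than $\kappa N$ members. By \eqref{eq:cover}, the set $U(S^-)\cap U(S^+)$ has at least $(1-10\kappa)N$ members. For each of them, say $j$, the cell $(\ell,j)$ has its final entry at some time $\le t_v$ and at some time $\ge t_v$, and the tag of this entry is not $\void$. So it has this entry at time $t_v$ as well. Together with (b) and $10\kappa\le\eps$, this proves (c).
\end{proof}

\begin{lemma}\label{lem:sound}
Suppose that Duplicator chooses the coins in the layers as above, and that a layer represents $c$ at time $t$. Then $c$ is $g$-reachable within $t$ rounds, and fewer than $N/4$ cells of that layer are on at time $t$ with a coin other than $g(c)$.
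\end{lemma}

\begin{proof}
We use induction on $t$. Let the layer be $\ell+1$. Sort the indices witnessing that it represents $c$ into five groups according to their tags. Call a group \emph{large} if it has at least $3\eps N$ members; at least one group is large. We show for each large group $S$ that $c$ is $g$-reachable within $t$ rounds, and that all but $2\kappa N$ members of $S$ have the coin $g(c)$. This suffices, because the number of other coins in the layer is then at most $2\eps N+5\cdot3\eps N<N/4$.

If the tag of $S$ is $\start$, then $E(c)$ and $E(c_0)$ agree on $S$. So $c=c_0$, and all coins in $S$ equal $g(c)$.

Let the tag be $ab$. Apply Lemma~\ref{lem:past} to obtain $\pi$ and $\bar c$. By the guard and part (a), we have $E(c)_v=y^{ab}(\pi_v)$ for all $v\in S$. By part (b), the words $E(c)$ and $E(\bar c^{\,ab})$ therefore agree in at least $2\eps N$ places. Hence $c=\bar c^{\,ab}$. By part (c), all but $2\kappa N$ cells of the group were written while layer $\ell$ represented $\bar c$, so they received the coin $g(c)$.

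Fix one $v\in S$ for which the conclusion of (c) holds. By induction, $\bar c$ is $g$-reachable within $t_v<t$ rounds. It remains to prove $b=g(\bar c)$. Let $U$ be the set of all $u$ for which the final entry of $(\ell,u)$ has coin $b$. By the guard and part (a), every member of $S$ has at least $D/3$ neighbors in $U$. So $|U|\ge(1/3-\kappa)N$ by (H1). By (c), at least $(1/3-11\kappa)N>N/4$ cells of layer $\ell$ are on with coin $b$ at time $t_v$. The induction hypothesis gives $b=g(\bar c)$.
\end{proof}

Even if $c_*$ is not $g$-reachable, Spoiler may be able to switch on a few edge cells by local manipulations. The next lemma makes these harmless.

\begin{lemma}\label{lem:orient}
Suppose that edges of $H$, all off initially, are switched on and off one at a time. Duplicator can orient each edge when it is switched on so that all indegrees stay at most $D/4$, for as long as at most $DN/128$ edges are on simultaneously.
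\end{lemma}

\begin{proof}
For $U\subseteq[N]$, let $\load(U)$ be the sum of the indegrees in $U$ plus the number of off edges with both ends in $U$. Equivalently, it is the number of edges spanned by $U$ plus the number of on edges entering $U$ from outside. Duplicator maintains
\[
 \load(U)\le D|U|/4\qquad\text{for all $U$ with } |U|\le N/8 .
\]
For singletons this is the desired bound. It holds initially by (H2), and switching an edge off increases no load.

Call a set $U$ with $|U|\le N/8$ \emph{tight} if equality holds. By (H2), at least $D|U|/8$ on edges enter a tight set, so a tight set has at most $N/16$ members.

Let the edge $uv$ be switched on. Orienting it towards $u$ adds one to the load of the sets that contain $u$ but not $v$, and changes no other load. So if both orientations violate the invariant, there are tight sets $U,U'$ with $u\in U\setminus U'$ and $v\in U'\setminus U$. Count with the first definition of the load, while $uv$ is still off. Every indegree and every off edge contributes at least as much to $\load(U\cup U')+\load(U\cap U')$ as to $\load(U)+\load(U')$, and $uv$ contributes strictly more. Thus
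\[
 \load(U\cup U')+\load(U\cap U')>\tfrac D4\bigl(|U\cup U'|+|U\cap U'|\bigr).
\]
Since $|U\cup U'|\le N/8$, this contradicts the invariant.
\end{proof}

\begin{lemma}\label{lem:duplicator}
If Duplicator avoids the target for $T$ rounds, she survives $T$ moves of the exact game on the guarded system.
\end{lemma}

\begin{proof}
She uses a witnessing map $g$ in the layers and Lemma~\ref{lem:orient} on the edge cells. Suppose that at some time $t\le T$ the on edge cells have at least $3\eps N$ different indices. Apply Lemma~\ref{lem:past} to the set $S$ of these indices. The guards give $x(\pi_v)=E(c_*)_v$ for $v\in S$, so $E(\bar c)$ and $E(c_*)$ agree in at least $2\eps N$ places, and $\bar c=c_*$. Layer $0$ thus represented $c_*$ before time $t$. By Lemma~\ref{lem:sound}, this contradicts the choice of $g$.

Hence fewer than $3\eps DN\le DN/128$ edge cells are on at any time up to $T$, and no conflict arises.
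\end{proof}

\paragraph{Eliminating the Guards.}
In an unguarded system Spoiler may write anything. We let Duplicator use the coin to refuse a write, and we add conflicts that punish the refusal of a legal one.

\begin{lemma}\label{lem:guards}
For each $d$ there is a $d'$ such that a $d$-bounded system of size $M$ can be turned in polynomial time into an unguarded $d'$-bounded system of size between $M$ and $d'M$, with the following properties. If Duplicator survives $T$ moves in the old system, she does so in the new one. If Spoiler wins the old $f$-faulty game, he wins the new $f'$-faulty game for $f'=f/(4d^2+4)$.
\end{lemma}

\begin{proof}
Each old cell $i$ gives a \emph{main cell} $i$ and an \emph{auxiliary cell} $i^\circ$. The main cell has a value $(\alpha,p)$ for each old value $\alpha$ and $p\in\{0,1\}$, and a value $\probe_j$ for each old neighbor $j$. The auxiliary cell has the values $\coin$ and $\probe_i$.

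An entry $(i,(\alpha,p),1)$ is an \emph{acceptance}, and an entry $(i,(\alpha,p),0)$ is a \emph{refusal}. A \emph{copy} of an old entry $(i,\alpha,r)$ consists of an acceptance $(i,(\alpha,p),1)$, for either $p$, and the entry $(i^\circ,\coin,r)$. There are two kinds of new conflicts.
\begin{itemize}
\item A \emph{copied conflict} arises from an old conflict by replacing each entry with a copy.
\item A \emph{guard conflict for $i$} arises from a value $\alpha$ and a state of the neighbors of $i$ that satisfies the guard of $\alpha$. It contains a copy of the entry of each on neighbor. It contains an entry with value $\probe_i$ in the main cell of each off neighbor and in $i^\circ$. Finally it contains the refusal $(i,(\alpha,p),0)$, where $p$ is the parity of the sum of the coins of these probe entries.
\end{itemize}
We include all choices of copies and of probe coins. The bounds on the new system are immediate.

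\emph{Duplicator.} She simulates a play of the old exact game, with current state $P$. In $P$, the cell $i$ is on with value $\alpha$ exactly if the main cell $i$ has an acceptance of $\alpha$. Call a guard conflict \emph{armed} if its entries with a value other than $\coin$ are present, and its entries with value $\coin$ agree with the coins in $P$. She maintains two invariants:
\begin{enumerate}
\item[(I1)] If $i$ is on in $P$ and $i^\circ$ has the value $\coin$, then their coins agree.
\item[(I2)] No guard conflict is armed.
\end{enumerate}
By (I1), a present guard conflict would be armed, and a present copied conflict would give a conflict in $P$. So it suffices to maintain the invariants with at most one old move per new move.

If Spoiler switches off an acceptance, she switches the cell off in $P$. Switching cells off preserves the invariants. If he writes $\coin$ into $i^\circ$, she answers with the coin of $i$ in $P$, or with $0$ if $i$ is off. To any other write she answers $0$, unless this arms a guard conflict $C$, in which case she answers $1$. There are two cases to check.

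Suppose that the value is $\probe_i$. Then $C$ is a guard conflict for $i$, and so is any conflict that the answer $1$ could arm. Every guard conflict for $i$ prescribes the entries of $i$, of $i^\circ$ and of the main cells of all neighbors. Changing one probe coin destroys the parity required by the refusal in cell $i$. So the answer $1$ arms nothing.

Suppose that the value is $(\alpha,p)$, written into $i$. Then $C$ is a guard conflict for $i$, so the guard of $\alpha$ holds in $P$. She lets Spoiler write $\alpha$ in the old game and takes the coin from her old strategy. Invariant (I1) holds, since $i^\circ$ has a probe. A newly armed conflict would contain the new acceptance, and hence a refusal in the main cell of a neighbor of $i$. But $C$ shows that all these cells have acceptances or probes. So (I2) holds too.

\emph{Spoiler.} He maintains that the new state consists of one copy of each entry of the old state. Switching off is simulated directly. To simulate a write into a set of cells, he splits the set greedily into at most $d^2+1$ parts, so that no two cells of a part have a common neighbor. No two cells of the set are neighbors, so the guards remain true while he treats the parts in turn.

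For one part, he first writes the required probes for all its cells. For each cell $i$ whose probes are all on, he then writes $(\alpha,p)$ with the intended value $\alpha$ and the correct parity $p$. Each refusal completes a different guard conflict, so he has won if there are more than $f'$ refusals. Otherwise he writes $\coin$ into $i^\circ$ for each accepted $i$. Finally he switches off everything that is not part of a complete copy.

At most $4f'$ cells of the part end without a copy, and hence at most $f$ cells of the whole set. The outcome is thus a legal answer in the old $f$-faulty game. When more than $f$ old conflicts are present, so are more than $f'$ copied conflicts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
Apply Lemma~\ref{lem:guards} to the guarded system. The result has size between $N\ge s$ and $O(N)$. Lemma~\ref{lem:duplicator} gives the first property. Lemma~\ref{lem:spoiler} gives the second, since the number of tolerated faults is a constant multiple of $N$ and lowering $f$ only helps Spoiler.
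\end{proof}

\section{Results for Safety Connectivity Games}\label{sec:networks}

\paragraph{From Cells to Networks.}
Fix an unguarded $d$-bounded system of size $M$, and number the values of each cell from $1$ upwards. For each cell $i$ we take a \emph{block} of nodes
\[
 e,\quad b_0,\quad b_1,\quad h,\quad\text{and } u_p \text{ for each value $p$ of $i$.}
\]
The block is left implicit in the notation. The nodes of all blocks are divided into at most $d+2$ \emph{classes}. The class $B$ contains all nodes $e$, $b_0$ and $b_1$. Another class contains all nodes $h$, and for each $p$ one class contains all nodes $u_p$.

The two triples $\{u_p,b_r,e\}$ and $\{u_p,b_r,h\}$ of block $i$ are the \emph{displays} of the entry $(i,p,r)$. The following sets of nodes are \emph{forbidden}:
\begin{itemize}
\item in each block, the triple $\{b_0,b_1,h\}$ and every set of four nodes (the \emph{local} forbidden sets);
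\item for each conflict, every union of one display of each of its entries.
\end{itemize}

The graph $G$ contains the blocks and, for each forbidden set $F$, a \emph{trigger} $z_F$ and a \emph{client} $v_F$. Two block nodes are adjacent exactly if they lie in different classes. Each trigger is adjacent to all other triggers and to all block nodes. The client $v_F$ is adjacent exactly to the nodes of $F\cup\{z_F\}$. For fixed $d$, the graph $G$ is connected, has between $M$ and $O(M)$ nodes, and is computable in polynomial time.

\begin{lemma}\label{lem:one}
Suppose that Duplicator survives $T\le\infty$ moves. Start with no deleted node and one strong node, placed on any trigger. Then Constructor can keep $G$ connected as long as Destructor has made at most $T$ deletions.
\end{lemma}

\begin{proof}
Constructor simulates a play of the exact game. For each block she keeps in mind a triple $S_i$, consisting of a \emph{base} of two nodes and a \emph{spare} node $w$. It has one of three types.
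\begin{itemize}
\item \emph{Open:} the base is $\{b_0,b_1\}$ and $w\ne h$.
\item \emph{Idle:} the base is $\{e,h\}$.
\item \emph{Set to $(p,r)$:} the base is $\{u_p,b_r\}$ and $w\ne b_{1-r}$.
\end{itemize}
The simulated cell has the entry $(i,p,r)$ in the last case and is off otherwise. Initially every triple is $\{b_0,b_1,e\}$.

No triple of these types is a local forbidden set. A triple can be a display of $(i,p,r)$ only if it is set to $(p,r)$. Hence $S=\bigcup_iS_i$ includes no forbidden set as long as the simulated play has no conflict.

She maintains after each of her turns that the strong node is not on a client, that no trigger is deleted, and that all deleted block nodes lie in $S$. Then every client has at least two active neighbors. After one more deletion it still has one, and some trigger is still active. So the network stays connected.

If Destructor skips, or deletes a client or a node of $S$, she skips. If he deletes any other node $x$ that is adjacent to her strong node, she moves onto $x$. This covers all triggers. In the remaining case, $x$ lies in some block $i$, outside $S_i$, and in the same class as her strong node. She then replaces $S_i$ by $(S_i\cup\{x\})\setminus\{y\}$ according to the following table.
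\begin{center}
\begin{tabular}{llll}\toprule
type & condition & $y$ & new type\\ \midrule
open & $x\ne h$ & $w$ & open\\
     & $x=h$, $w=e$ & $b_1$ & idle\\
     & $x=h$, $w=u_p$ & $b_{1-r}$ & set to $(p,r)$\\ \midrule
idle & $\{x,w\}\ne\{b_0,b_1\}$ & $w$ & idle\\
     & $\{x,w\}=\{b_0,b_1\}$ & $h$ & open\\ \midrule
set to $(p,r)$ & $x\ne b_{1-r}$ & $w$ & set to $(p,r)$\\
     & $x=b_{1-r}$, $w=h$ & $h$ & open\\
     & $x=b_{1-r}$, $w\ne h$ & $u_p$ & open\\ \bottomrule
\end{tabular}
\end{center}
In the third row she simulates a write of $p$ into cell $i$, and $r$ is Duplicator's answer. In the last two rows she simulates switching the cell off.

In every row, $x$ and $y$ lie in different classes. So $y$ is adjacent to her strong node, and moving onto $y$ restores the invariant. Each deletion causes at most one simulated move.
\end{proof}

\begin{lemma}\label{lem:many}
If Spoiler wins the $f$-faulty game, then $\mu(G)>f/(d+4)$.
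\end{lemma}

\begin{proof}
Let $k\le f/(d+4)$ strong nodes be placed anywhere. We describe a winning strategy for Destructor. If at his turn a forbidden set $F$ is entirely deleted and $z_F$ is weak, he deletes $z_F$ and wins, because $v_F$ is isolated. Apart from this he deletes only block nodes. Suppose that he never wins. Then at each of his turns:
\begin{equation}\label{eq:star}
 \text{the trigger of every entirely deleted forbidden set is strong.}
\end{equation}

\emph{Opening.} Destructor deletes weak nodes of $B$ as long as there is one at his turn. The set $B$ is independent, so a strong node must leave $B$ between any two moves into $B$. In $j$ rounds Constructor therefore restores at most $(j+k)/2$ nodes of $B$, while he deletes $j$. So the opening ends.

Write $R_i$ for the set of deleted nodes of block $i$. After the opening, $R_i=\{e,b_0,b_1\}$ for all but at most $k$ blocks. The exceptions are \emph{spoiled}, and he never plays in them again. A block is \emph{jammed} if, at his turn, one of its local forbidden sets is entirely deleted. By \eqref{eq:star}, at most $k$ blocks are jammed at any time. All other blocks are \emph{working}. We will maintain $|R_i|=3$ for working blocks at his turns.

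\emph{Forcing an answer.} A \emph{request} in a working block $i$ is a node $x_i$ of the block outside $R_i$. Suppose that $k+1$ working blocks have requests in the same class $Y$, and put $Q_i=R_i\cup\{x_i\}$ for these blocks.

One of these blocks has no strong node, either on its own nodes or on the triggers of its local forbidden sets. Destructor deletes its request. Now the forbidden set $Q_i$ is entirely deleted, so by \eqref{eq:star} Constructor must move onto $z_{Q_i}$ or onto a node $y\in Q_i$. The first answer jams the block. After the second, $R_i=Q_i\setminus\{y\}$. If $y\notin Y$, we say that the request is \emph{served}. If $y\in Y$ and the block is not jammed, we say that she \emph{stalls}. In that case $y$ becomes the request of the block, and he repeats the procedure with the same $k+1$ blocks.

Since $Y$ is independent, every stall increases the number of strong nodes in $Y$. So after at most $k$ stalls, a request is served or one of the $k+1$ blocks becomes jammed. The deleted nodes of all other blocks remain unchanged.

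\emph{Writing a value.} To write $p$ into a working block, Destructor makes the following requests, each until it is served.
\begin{enumerate}
\item While $R_i\ne\{e,b_0,b_1\}$, he requests a missing node of this triple. A stall preserves $|R_i\cap B|$, and a served request increases it.
\item He requests $u_p$. Afterwards $R_i$ is a display $\{u_p,b_r,e\}$ or the triple $\{u_p,b_0,b_1\}$.
\item In the latter case he requests $h$. Afterwards $R_i$ is a display $\{u_p,b_r,h\}$, or it is $\{b_0,b_1,h\}$ and the block is jammed.
\end{enumerate}
In steps 2 and 3 the request is the only node of its class in the block, so a stall leaves $R_i$ unchanged. After at most five served requests, a block that is not jammed is \emph{finished}: $R_i$ is a display of $(i,p,r)$ for some $r$.

\emph{Simulating Spoiler.} Destructor maintains that $R_i$ displays the entry of each on cell $i$. Switching cells off requires no action. When Spoiler writes into a set of cells, Destructor starts the above procedure in all their working blocks. While more than $(d+2)k$ of these are working and unfinished, some $k+1$ have requests in the same class, and he forces an answer. Each time a request is served or a block drops out, so this ends.

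At that point at most $k+k+(d+2)k\le f$ of the blocks are spoiled, jammed or unfinished. He regards their cells as left off, and reads the coins of the other cells from their displays. This is a legal answer of Duplicator in the $f$-faulty game.

Following Spoiler's winning strategy, he reaches a state in which more than $f\ge k$ conflicts are present. They give more than $k$ different forbidden sets that are entirely deleted. This contradicts \eqref{eq:star}.
\end{proof}

\paragraph{The Number of Strong Nodes.}
We can now prove the main result. An algorithm \emph{approximates $\mu$ within a factor of $\rho(n)$} if, for all sufficiently large connected $n$-node graphs $G$, it outputs a number between $\mu(G)$ and $\rho(n)\mu(G)$.

\begin{theorem}\label{thm:main}
There are constants $\delta,\eta>0$ such that the following hold.
\begin{enumerate}
\item It is \EXPTIME-hard, under polynomial-time many-one reductions, to distinguish connected $n$-node graphs with $\mu(G)=1$ from those with $\mu(G)>\delta n\ge1$.
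\item No deterministic algorithm with running time $O(2^{n^\eta})$ approximates $\mu$ within a factor of $\delta n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a circuit game, build the system of Theorem~\ref{thm:cells} and its graph $G$. Since $n=O(M)$, there is a constant $\delta>0$ with $\delta n\le\gamma M/(d+4)$. Since $n\ge M\ge s$, we may assume $\delta n\ge1$. If Duplicator wins the circuit game, then $\mu(G)=1$ by Lemma~\ref{lem:one} with $T=\infty$. If Spoiler wins it, then $\mu(G)>\delta n$ by Lemma~\ref{lem:many}. This proves the first part.

An approximation within $\delta n$ is at most $\delta n$ in the first case and exceeds $\delta n$ in the second. By the time hierarchy theorem, some language in \EXPTIME{} cannot be decided in time $O(2^{|w|})$ on inputs $w$. It reduces to our problem with $n\le|w|^C$ for some constant $C$ and all long inputs. The second part follows with $\eta=1/(2C)$.
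\end{proof}

\paragraph{Deciding the Winner and the Length of Plays.}
The same graphs settle the complexity of the decision problem.

\begin{theorem}\label{thm:complete}
The dynamic safety problem is \EXPTIME-complete for unlabeled games, for non-expanding games, and for games without weak creation rules. Hardness holds for unlabeled games with one strong node and no initially deleted node.
\end{theorem}

\begin{proof}
Put one strong node on a trigger of the graph from the previous proof. By Lemmas~\ref{lem:one} and~\ref{lem:many}, Constructor wins exactly if Duplicator wins the circuit game.

For the upper bound, consider a game without weak creation on $n$ initial nodes. Constructor can answer a skip by a skip, so we may assume that Destructor deletes a node whenever he can \cite[Remark~3.2]{GRT11}. If no weak node is left at his turn and the network is connected, she wins by skipping forever, and we stop the play.

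A move of Constructor adds at most one weak node, and the creation of a strong node adds none. So the number of weak nodes at Destructor's turns never grows, and it drops in every round with a creation. Hence at most $n$ nodes are created. The game is thus a safety game on exponentially many positions, and the usual attractor computation solves it in exponential time.
\end{proof}

\begin{theorem}\label{thm:long}
There are a constant $\eta'>0$ and unlabeled safety games with arbitrarily many nodes $n$, one strong node and no initially deleted node, in which Destructor wins but cannot force a win with at most $2^{n^{\eta'}}$ deletions.
\end{theorem}

\begin{proof}
Read positions as numbers. Take the circuit game with $c_0=0$, $c_*=2^s-1$ and $c^{ab}=\min(c+1,c_*)$. Spoiler wins it, so Destructor defeats one strong node on the resulting graph. Duplicator avoids the target for $2^s-2$ rounds. By Theorem~\ref{thm:cells} and Lemma~\ref{lem:one}, a strong node starting on a trigger withstands $2^s-2$ deletions. Finally, $s\le n\le s^{O(1)}$.
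\end{proof}

\begin{remark}
For one strong node, \cite[Lemma~3.4]{GRT11} asserts that $(2n-1)^3$ deletions suffice for a winning Destructor. Theorem~\ref{thm:long} refutes this. By Theorem~\ref{thm:complete}, the \PSPACE{} bound of \cite[Theorem~3.5]{GRT11} holds only if $\PSPACE=\EXPTIME$.

The gap lies in the proof of \cite[Lemma~3.3]{GRT11}. It argues that, when a strong node runs through a loop of nodes that Destructor has deleted, one of these deletions can be omitted. In our graphs the deletions are threats that restrict Constructor's answers, and the strong node can return to its place with a different set of nodes deleted. The undecidability and hardness results of~\cite{GRT11} do not use that lemma.
\end{remark}

\section{Perspectives}\label{sec:persp}

On general networks, the number of strong nodes needed for safety admits no efficient deterministic approximation that improves on the trivial one by more than a constant factor. Several questions remain.
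\begin{enumerate}
\item Our graphs are dense. Which guarantees are possible for planar networks or networks of bounded treewidth? Answers might explain the success of the heuristics reported in~\cite{GRT11}.
\item The constant $\delta$ inherits the losses of the proof of proximity and is very small. What is the largest $\delta$ for which Theorem~\ref{thm:main} holds?
\item The number $\mu(G)$ can be computed in time $2^{O(n)}$, while our lower bound is $2^{n^\eta}$. Can it be approximated within $o(n)$ in time $2^{n^{c}}$ for some $c<1$?
\item In our graphs Constructor can restore a trigger immediately after its deletion. The proof therefore says nothing about the recurrence objective, where the network only has to be connected infinitely often. Does a linear gap hold there too?
\item Theorem~\ref{thm:cells} does not mention networks. It may give unconditional inapproximability results for other games in which additional resources act like faults in a simulated computation.
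\end{enumerate}

\end{document}
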